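# Sharp Learning Times of Saturating Gates for Long Time Scales in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A gated recurrent network represents a long time scale by driving its forget gate close to 1. Ohno, Kanai and Ida showed that, under a convexity assumption, a faster saturating gate moves more quickly in a one-parameter model of this process. We determine the learning time itself, with matching upper and lower bounds. The bounds cover coupled units whose gates depend on the input and the state, trained from a large gate bias by gradient flow or by minibatch gradient descent. They yield necessary and sufficient conditions for acceleration that involve no convexity. In particular, faster saturation is equivalent to acceleration on average over time scales, although it can slow learning at individual scales by an unbounded factor. We also characterize the attainable learning times by a series test and deduce that no gate is optimal. With the absolute loss, learning a time scale $T$ takes time $\Theta(T)$ with the sigmoid and $\Theta(T/\log^2T)$ with the fast gate. A further factor $(\log\log T)^2$ can be gained, and no gate gains a higher power of $\log\log T$ at all large scales.

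## 1 Introduction

Gated recurrent neural networks (RNNs), such as the LSTM (Hochreiter and Schmidhuber 1997) and the GRU (Cho et al. 2014), retain information through a forget gate with values in $(0,1)$. Keeping a value for $T$ steps requires a gate within about $1/T$ of 1. The gate function is almost flat there, so its shape strongly affects the duration of training.

Ohno, Kanai and Ida (2022) discovered that a flatter gate can help. Their main theorem compares two gates when one saturates faster than the other and the change of variables between them is eventually convex. It shows that the ratio of their slopes at equal outputs tends to infinity. This led them to the *fast gate* $\sigma(\sinh z)$.

That theorem leaves three questions open. First, its connection to learning assumes a single scalar pre-activation, whereas an actual forget gate depends on the input and the state. Second, it gives only a sufficient condition, and its authors note that they know no pair of gates satisfying the saturation condition but not the convexity. Third, it does not say how much can be gained by choosing the gate.

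We answer these questions using the *halving lengths* of a gate, which are the increases in input needed to halve its distance from 1. Our contributions are as follows.

- We express the learning time through the halving lengths for a class of nonlinear recurrent tasks, both for gradient flow and for minibatch descent with a fixed learning rate (Theorem 4.1).
- We replace the sufficient condition by equivalences that need no convexity (Theorems 4.2 and 4.3). We also show that the original conclusion fails without convexity, and we find the exact extent of the failure (Theorem 4.4).
- We characterize the learning times that gates can achieve and construct gates that achieve them (Theorem 5.1).

## 2 Preliminaries

### 2.1 Time Scales of the Memory Cell

Consider an LSTM on an interval $t=1,\dots,N$ during which nothing is written to its cell. With forget gate function $\phi$ and sigmoid $\sigma$, it evolves by

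$$
\begin{aligned}
c_t&=f_t\odot c_{t-1},& f_t&=\phi(W_fx_t+U_fh_{t-1}+b_f),\\
h_t&=o_t\odot\tanh c_t,& o_t&=\sigma(W_ox_t+U_oh_{t-1}+b_o).
\end{aligned}\tag{1}
$$

A gate value $f$ corresponds to the time scale $-1/\log f$ (Tallec and Ollivier 2018). We call $1-f$ the *leak*. A leak of $2^{-n}$ thus gives a time scale of about $2^n$.

### 2.2 Saturation of Gate Functions

Following Ohno et al., let $\mathcal F$ consist of the differentiable increasing bijections $\phi:\mathbb R\to(0,1)$ whose derivative is monotone for large $z$. Put $g_\phi=\phi'\circ\phi^{-1}$. We say that $\phi$ *saturates faster* than $\tilde\phi$ if

$$
\lim_{z\to\infty}\frac{1-\phi(z)}{1-\tilde\phi(az)}=0\qquad\text{for every }a>0.\tag{2}
$$

The main theorem of Ohno et al. states that if $\phi,\tilde\phi\in\mathcal F$ satisfy (2) and $\tilde\phi^{-1}\circ\phi$ is convex for large $z$, then

$$
g_\phi(f)/g_{\tilde\phi}(f)\to\infty\qquad(f\to1).\tag{3}
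$$

We write $\asymp$ for equality up to constant factors. A tilde marks quantities that belong to $\tilde\phi$.

## 3 Related Work

Chrono initialization (Tallec and Ollivier 2018) and the refine gate (Gu et al. 2020) are practical remedies for saturation. The closest theoretical work is Ohno et al. (2022). Besides (3), they derive scalar gradient-flow rates for four particular gates, and they test $\sigma(\sinh\sinh z)$ experimentally. Later studies choose recurrent parameterizations by other criteria, namely stable approximation and gradient scale (Wang and Li 2024) or curvature of the loss (Zucchet and Orvieto 2024). We know of no earlier characterization of learning times over $\mathcal F$, even for the scalar problem.

Training a gate to saturate resembles classification of separable data (Soudry et al. 2018; Nacson et al. 2019). From that literature we borrow the idea of bounding the gradient below along a separating direction. Nacson, Srebro and Soudry (2019) showed that minibatch descent converges with a fixed learning rate for linear classifiers. Starting the analysis at a small loss follows Lyu and Li (2020). The additional difficulty here is that the features depend on earlier gates, and this feedback is multiplied by weights that may diverge.

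Our obstruction to fast learning uses the classical fact that a gradient trajectory of finite length converges. Siegel and Wojtowytsch (2023) used path length to characterize the loss curves of convex functions that have minimizers, and found a threshold at the rate $1/(\tau\log^2\tau)$. Gates have no finite minimizer and lie on the other side of the finite-length condition. Mei et al. (2020) avoid slow softmax convergence through a map that reaches the boundary at finite parameters. Such maps lie outside $\mathcal F$.

## 4 Analysis of Saturation and Learning Time

We first define the learning problem, then compute its learning time, and finally compare gates. All proofs are in Appendix A.

### 4.1 Problem Setting

List all gate evaluations, over units, time steps and training sequences, in causal order $a=1,\dots,M$. A *memory task* has pre-activations, leaks and loss

$$
z_a=\langle\theta,\xi_a(u)\rangle,\qquad u_a=1-\phi(z_a),\qquad L(\theta)=\sum_j e_j(u)^p.
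$$

The sum is finite, and $p=1$ or $p=2$ gives the absolute or the squared loss. The features $\xi_a$ and residuals $e_j$ are $C^2$ on $[0,1]^M$ and satisfy two conditions.

- **(T1)** The feature $\xi_a$ depends only on $u_1,\dots,u_{a-1}$. Some vector $v$ satisfies $\langle v,\xi_a(0)\rangle\ge1$ for all $a$.
- **(T2)** Each $e_j$ is nonnegative and vanishes at $0$. For every $a$, some $j$ has $\partial_ae_j(0)>0$.

The task has *feedback* if some $\xi_a$ is nonconstant. In the following examples, $v$ is the direction that raises every gate bias by 1.

1. **The scalar problem of Ohno et al.** Here $M=1$, $\xi_1=1$ and $L=1-\phi(\theta)^N$.
2. **The LSTM (1).** Take any number of units and any finite set of input sequences, and let $\theta=(W_f,U_f,b_f)$. Each unit must retain a nonzero value $c_0$. Its residual is $|c_N-c_0|=|c_0|\bigl(1-\prod_t(1-u_t)\bigr)$.
3. **A GRU with distracting writes.** Let $h_t=f_t\odot h_{t-1}+(1-f_t)\odot\hat h_t$, where the tanh candidate $\hat h_t$ has fixed weights. A unit storing $h_0=\pm1$ has residual $|h_N-h_0|=\sum_tu_t(1-h_0\hat h_t)\prod_{s>t}(1-u_s)$.

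We consider two algorithms. *Gradient flow* is $d\theta/d\tau=-\nabla L$. In *minibatch descent*, each epoch partitions the residuals into batches and performs $\theta\leftarrow\theta-\eta\nabla L_{\mathcal B}(\theta)$ once for each batch $\mathcal B$, where $L_{\mathcal B}=\sum_{j\in\mathcal B}e_j^p$. The partition and its order may change arbitrarily between epochs. An epoch counts as time $\eta$.

The *learning time* $\tau_n$ is the first time at which all leaks are at most $2^{-n}$. For minibatch descent, the leaks are inspected between epochs.

### 4.2 Halving Lengths

**Definition.** For $\phi\in\mathcal F$ and $n\ge1$, put

$$
q_n=\phi^{-1}(1-2^{-n}),\qquad d_n=q_{n+1}-q_n,\qquad S_n=\sum_{k=1}^n2^{pk}d_k^2 .
$$

The numbers $d_n$ are the *halving lengths* of $\phi$.

For gradient flow without feedback, we call every $\phi\in\mathcal F$ *admissible*. With feedback we also require $q_{n+1}=O(q_n)$, which excludes tails such as $1/\log z$. For minibatch descent we also require $\phi'$ to be Lipschitz. The normalized softsign, sigmoid and fast gates are admissible in every case.

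We consider initializations $\theta_0$ such that

$$
\min_az_a(\theta_0)\ge Z\quad\text{and, if there is feedback,}\quad\|\theta_0\|\le\Lambda\min_az_a(\theta_0).\tag{4}
$$

Any weights satisfy (4), with $\Lambda=2\|v\|$, once the bias is large enough. Indeed, induction on $a$ gives $z_a(\theta+Rv)/R\to\langle v,\xi_a(0)\rangle$ as $R\to\infty$.

**Theorem 4.1.** *Every memory task has constants $c,C>0$ and $m\in\mathbb N$, independent of the gate, with the following property. For each admissible $\phi$ and each $\Lambda$, there are $Z$ and $\eta_0>0$ such that every run satisfying (4), with $\eta\le\eta_0$ in the case of descent, obeys*

$$
c\,S_{n-m}\le\tau_n\le C\,S_{n+m}\qquad\text{for all large }n.
$$

The shift by $m$ changes the time scale by a constant factor. A finite initial stretch of training does not affect the conclusion. In the scalar problem, the theorem therefore holds from every initial point if $\phi'$ is positive and continuous.

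From now on the task and algorithm are fixed, gates are admissible, and runs are as in Theorem 4.1.

### 4.3 Exact Conditions for Efficient Learning

Define the cumulative cost

$$
A_n=\sum_{k=1}^n\sqrt{2^{-pk}\tau_k}.
$$

For the sigmoid, every large scale contributes an amount of constant order. The next theorem identifies exactly what faster saturation means for learning.

**Theorem 4.2.** *There are $c,C>0$ such that $c\,q_{n-m}\le A_n\le C\,q_{n+m}$ for large $n$. Moreover, $\phi$ saturates faster than $\tilde\phi$ if and only if*

$$
A_{n+l}/\tilde A_n\to0\qquad\text{for every }l\in\mathbb N.
$$

Acceleration at every large scale is governed by a different condition.

**Theorem 4.3.**

1. *If $d_n/\tilde d_n\to0$, and in particular if (3) holds, then $\tau_{n-2m}/\tilde\tau_n\to0$.*
2. *Suppose that $\tilde d_{n+1}/\tilde d_n$ has a finite limit, as it does for the softsign, sigmoid and fast gates. Then*
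$$
\tau_n/\tilde\tau_n\to0\iff d_n/\tilde d_n\to0\iff(3).
$$
3. *For $\tilde\phi=\sigma$, these conditions are equivalent to*
$$
\lim_{z\to\infty}\frac{1-\phi(z+a)}{1-\phi(z)}=0\qquad\text{for every }a>0.
$$

We next measure the gap between the two kinds of acceleration. Let $\tau_n^\sigma\asymp2^{pn}$ be the learning time of the sigmoid.

**Theorem 4.4.** *If $\phi$ saturates faster than $\sigma$, then $\tau_n/\tau_n^\sigma=o(n^2)$, and for each $\varepsilon>0$ the set $\{n:\tau_n>\varepsilon\tau_n^\sigma\}$ has density zero.*

*Conversely, for every positive sequence $w_n=o(n^2)$, some admissible symmetric $C^2$ gate saturates faster than $\sigma$ and satisfies*

$$
\limsup_{n\to\infty}\frac{\tau_n}{w_n\tau_n^\sigma}=\infty,\qquad\liminf_{f\to1}\frac{g_\phi(f)}{g_\sigma(f)}=0.
$$

Here symmetric means $\phi(-z)=1-\phi(z)$. Thus (2) implies neither the convexity assumption nor (3).

**Training all weights.** The averaged result persists when the output gate is trained as well.

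**Proposition 4.5.** *In Example 2, train all the parameters of (1) by gradient flow, and use the norm of all parameters in (4). For gates with $q_{n+1}=O(q_n)$ and $z^{N+1}\phi'(z)\to0$ as $z\to\infty$, the upper bound of Theorem 4.1 and all of Theorem 4.2 remain valid. In particular, the fast gate satisfies $\tau_n\le C\tau_n^\sigma/n^2$ on a set of positive lower density.*

## 5 Faster Gates

### 5.1 A Family of Gate Functions

Ohno et al. ask that a gate be symmetric and resemble the sigmoid near 0. The following family has both properties and gives control of the halving lengths. Take $b_1=1$ and $b_k\ge0$ with $\sum_kb_k=\infty$, and define

$$
Q(s)=2-4s+\sum_{k\ge2}b_k(1-2^ks)_+^3\quad(0<s\le\tfrac12),\qquad Q(1-s)=-Q(s),\qquad\phi=1-Q^{-1}.\tag{5}
$$

Then $\phi$ is a symmetric $C^2$ member of $\mathcal F$ that equals $\frac12+\frac z4$ near 0 (Lemma A.3).

### 5.2 Attainable Learning Times

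**Theorem 5.1.** *Let $(B_n)$ be positive and nondecreasing. If $p=2$, assume also that its increments are nondecreasing. For gradient flow on any memory task, the following are equivalent.*

1. *Some admissible gate has $\tau_n=O(B_n)$.*
2. *$\sum_n\sqrt{2^{-pn}B_n}=\infty$.*
3. *Some admissible gate of the form (5) has $\tau_n=o(B_n)$.*

*If $B_n/2^{(p-1/2)n}\to\infty$, the same holds for minibatch descent.*

**Corollary 5.2.** *No gate is optimal for gradient flow. For every admissible $\tilde\phi$, some admissible $\phi$ has $\tau_n/\tilde\tau_n\to0$.*

The obstruction in Theorem 5.1 holds for any architecture that cannot reach zero loss at finite parameters. It therefore also covers auxiliary mechanisms such as the refine gate.

**Proposition 5.3.** *Let $L$ be any strictly positive $C^1$ function on a Euclidean space. Along a gradient flow with $L\to0$, let $t_n$ be the first time at which $L\le2^{-pn}$. Then $\sum_n\sqrt{2^{-pn}t_n}=\infty$.*

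### 5.3 Comparison of Gate Functions

The normalized softsign has $q_n=2^n-2$, and the sigmoid has $q_n=\log(2^n-1)$. Each composition with $\sinh$ applies $\operatorname{arsinh}$ to $q_n$. The mean value theorem and Theorem 4.1 give the following orders, for both algorithms and every memory task.

| | Softsign | Sigmoid | $\sigma(\sinh z)$ | $\sigma(\sinh\sinh z)$ |
|---|---|---|---|---|
| Halving length $d_n$ | $2^n$ | $1$ | $1/n$ | $1/(n\log n)$ |
| Learning time $\tau_n$ | $2^{(p+2)n}$ | $2^{pn}$ | $2^{pn}/n^2$ | $2^{pn}/(n\log n)^2$ |

For scalar gradient flow with $p=1$, the first three columns recover the rates of Ohno et al. By Theorem 5.1, no admissible gate achieves $\tau_n=O\bigl(2^{pn}/(n^2\log^{2+\varepsilon}n)\bigr)$ with $\varepsilon>0$.

## 6 Conclusion

The halving lengths of a gate determine how long it takes to learn a long time scale. They give exact conditions for acceleration and a test for the attainable learning times. The fast gate can be improved, but uniformly over large time scales $T$ the gain cannot reach $(\log\log T)^{2+\varepsilon}$.

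Our results are asymptotic for a fixed task, and the constants depend on the sequence length. Beyond the scalar problem they assume the initialization (4). Earlier phases of training and adaptive optimizers remain open.

## Appendix A: Proofs of the Theoretical Results

### A.1 Basic Estimates for a Gate

Put $Q(s)=\phi^{-1}(1-s)$ and $\gamma(s)=g_\phi(1-s)$. Since $\phi$ is bounded and strictly increasing, $\phi'$ is eventually positive and nonincreasing. It is continuous there by Darboux's theorem. Also

$$
z\phi'(z)\le2\bigl(\phi(z)-\phi(z/2)\bigr)\to0\qquad(z\to\infty).\tag{6}
$$

Fix $s_0=2^{-k_0}$ such that on $(0,s_0]$ we have $Q>0$ and $\gamma$ is positive, continuous and nondecreasing. There $Q'=-1/\gamma$, so $d_k=\int_{2^{-k-1}}^{2^{-k}}ds/\gamma(s)$ for $k\ge k_0$. Monotonicity gives

$$
2^kd_{k-1}\le1/\gamma(s)\le2^{k+2}d_{k+1}\qquad(2^{-k-1}\le s\le2^{-k}),\tag{7}
$$

where the left inequality holds for $k>k_0$ and the right one for $k\ge k_0$.

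Define

$$
\Phi(\varepsilon)=\int_\varepsilon^{s_0}\frac{s^{1-p}}{\gamma(s)^2}\,ds,\qquad I_k=\Phi(2^{-k-1})-\Phi(2^{-k}).
$$

Cauchy–Schwarz gives $d_k^2\le2^{-pk}I_k$, and (7) gives $I_k\le4\cdot2^{p(k+1)}d_{k+1}^2$. Summing,

$$
S_{n-1}-O(1)\le\Phi(2^{-n})\le4S_n.\tag{8}
$$

Finally, $\sum_kd_k=\infty$ because $q_n\to\infty$. Hence $S_n\to\infty$, again by Cauchy–Schwarz.

### A.2 Proof of Theorem 4.1

Let $\kappa=1$ if the task has feedback and $\kappa=0$ otherwise. Put

$$
E=\max_au_a,\qquad G=\gamma(E),\qquad\Omega(\delta)=\{\theta:E<\delta,\ \kappa\|\theta\|G<\delta\}.
$$

**Lemma A.1.** *There are $\delta_0,c,C>0$ and $K=2^\mu$ with $\mu\in\mathbb N$, all depending only on the task, such that for $\delta\le\min(\delta_0,s_0)$ the following hold on $\Omega(\delta)$ for every set $\mathcal B$ of residuals:*

$$
E/K\le L^{1/p}\le KE,\qquad\|\nabla L_{\mathcal B}\|\le CE^{p-1}G,\qquad\|\nabla L\|\ge cE^{p-1}G.
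$$

*Proof.* Write $\ell(u)=\sum_je_j(u)^p$ and $\alpha_{ja}=\partial_ae_j(0)$. By (T2), $\alpha_{ja}\ge0$ and $\sum_j\alpha_{ja}>0$. Taylor's theorem gives $e_j=\sum_a\alpha_{ja}u_a+O(E^2)$ and $\partial_ae_j=\alpha_{ja}+O(E)$. This proves the first claim and shows that $\|\nabla_u(e_j^p)\|=O(E^{p-1})$. For both values of $p$, it also gives

$$
\partial_a\ell\ge c\,u_a^{p-1}-CE^p.\tag{9}
$$

Let $\Xi(u)$ be the matrix with rows $\xi_a(u)$. Let $\Gamma=\operatorname{diag}(\phi'(z_a))$ and $P_{ab}=\langle\theta,\partial_b\xi_a(u)\rangle$. Then $\|\Gamma\|=G$ and $\|P\|\le C\kappa\|\theta\|$, so $\|P\Gamma\|\le C\delta$. The Jacobian $J=\partial z/\partial\theta$ satisfies $J=\Xi-P\Gamma J$. For small $\delta_0$, therefore,

$$
J=(I+P\Gamma)^{-1}\Xi=\Xi(0)+O(\delta),\qquad\nabla L_{\mathcal B}=-(\Gamma J)^\top\sum_{j\in\mathcal B}\nabla_u(e_j^p).\tag{10}
$$

The second claim follows.

By (T1), every entry of $Jv$ lies in $[\frac12,C]$. Using (9),

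$$
-\langle\nabla L,v\rangle=\sum_a(Jv)_a\gamma(u_a)\,\partial_a\ell\ge c\sum_a\gamma(u_a)u_a^{p-1}-CGE^p.
$$

The index with $u_a=E$ contributes $cGE^{p-1}$. This dominates the error term when $\delta_0$ is small. ∎

Fix $\delta=\min(\delta_0,s_0/K^2)$. Call a continuous, piecewise $C^1$ path a *descent path* if, away from its corners,

$$
\|\dot\theta+\nabla L(\theta)\|\le\tfrac12\|\nabla L(\theta)\|.\tag{11}
$$

**Lemma A.2.** *Suppose that $\phi'$ is Lipschitz. There is $\eta_0>0$ such that the following holds for $\eta\le\eta_0$. If an epoch starts at $\theta\in\Omega(\delta/4)$ and ends at $\theta^+$, then the segment from $\theta$ to $\theta^+$, traversed at constant speed in time $\eta$, is a descent path in $\Omega(\delta)$.*

*Proof.* In this proof, $E$ and $G$ denote values at $\theta$. Constants may depend on $\phi$ but not on $\theta$. Note that $G\le\gamma(s_0)$.

Consider the closed ball of radius $\rho G$ about $\theta$. Move along a radius for as long as it stays in $\Omega(\delta)$. By (10), $z$ changes by $O(\rho G)$, and hence so does $\Gamma$. For small $\rho$, the current point $\theta'$ thus has $\|\Gamma\|\le2G$, leaks at most $\delta/4+O(\rho G^2)$, and

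$$
\kappa\|\theta'\|\,\|\Gamma\|\le\delta/2+2\rho G^2.
$$

A small fixed $\rho$ keeps the last two bounds below $3\delta/4$. By continuity, the whole ball lies in $\Omega(\delta)$.

We now bound Lipschitz constants on the ball. Those of $z$ and $\Gamma$ are $O(1)$, and those of $u$ and $\Xi$ are $O(G)$. That of $P$ is $O(\kappa+\kappa\|\theta\|G)=O(1)$. It follows that $P\Gamma$, and by (10) also $J$, have Lipschitz constant $O(1+\kappa\|\theta\|)$. Since $J$ is bounded and $\|\Gamma\|\le2G$, the product $\Gamma J$ has Lipschitz constant $O(1+G+\kappa\|\theta\|G)=O(1)$. By (10), every $\nabla L_{\mathcal B}$ is therefore $H$-Lipschitz on the ball, with $H$ independent of $\theta$.

Put $R=E^{p-1}G\le G$. Let $\nu$ be the number of residuals, and let $C$ be as in Lemma A.1. Suppose that $2\eta\nu H\le1$ and $2\eta\nu C\le\rho$. Induction over the steps of the epoch shows that each step has length at most $2\eta CR$ and that all iterates stay in the ball. Consequently,

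$$
(\theta^+-\theta)/\eta=-\nabla L(\theta)+O(\eta R).
$$

On the segment, the gradient is $\nabla L(\theta)+O(\eta R)$. Since $\|\nabla L(\theta)\|\ge cR$, inequality (11) holds for small $\eta$. ∎

*Step 1: confinement.* Consider a descent path in $\Omega(\delta)$ whose initial point satisfies (4). Put $r=L^{1/p}$, and write $r_0,E_0$ for initial values. By (11),

$$
\tfrac12\|\nabla L\|^2\le-\dot L\le\tfrac32\|\nabla L\|^2,\qquad\|\dot\theta\|\le\tfrac32\|\nabla L\|.
$$

Lemma A.1 gives $E\le K^2E_0$ and

$$
c\,r^{p-1}\gamma(r/K)^2\le-\dot r\le C\,r^{p-1}\gamma(Kr)^2.\tag{12}
$$

It also gives

$$
\|\dot\theta\|\le\frac{-3\dot L}{\|\nabla L\|}\le\frac{-C\dot r}{\gamma(r/K)}.
$$

Integrating, $\|\theta-\theta_0\|\le CKQ(r/K)\le CKQ(E/K^2)$.

Suppose there is feedback. Then (4) gives $\|\theta_0\|\le\Lambda Q(E_0)\le\Lambda Q(E/K^2)$. The assumption $q_{n+1}=O(q_n)$ gives $Q(E/K^2)=O(Q(E))$. Hence

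$$
\|\theta\|G\le C_{\phi,\Lambda}\,Q(E)\gamma(E).
$$

By (6) and $E\le K^2E_0$, the right side tends to 0 uniformly as $Z\to\infty$. With or without feedback, we can thus choose $Z$ so that (4) puts $\theta_0$ in $\Omega(\delta/4)$ and every such path stays there.

Gradient flow is a descent path, so it never reaches the boundary of $\Omega(\delta)$. It exists for all time, because its length up to time $\tau$ is at most $\sqrt{\tau L(\theta_0)}$. For minibatch descent, apply Lemma A.2 and the confinement alternately. By induction, the linear interpolation of the epochs is a descent path in $\Omega(\delta/4)$ for all time.

*Step 2: learning time.* Separating variables in (12) yields

$$
c\,\bigl[\Phi(Kr(\tau))-\Phi(Kr_0)\bigr]\le\tau\le C\,\Phi(r(\tau)/K),
$$

where $c$ and $C$ depend only on the task. At every inspection before $\tau_n$ we have $r>2^{-n}/K$, and at $\tau_n$ we have $r\le K2^{-n}$. Therefore

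$$
c\,\Phi(K^22^{-n})-O(1)\le\tau_n\le C\,\Phi(2^{-n}/K^2)+\eta,
$$

with $\eta=0$ for gradient flow. By (8) and $S_n\to\infty$, the theorem holds with $m=2\mu+1$. ∎

### A.3 Proof of Theorem 4.2

For large $k$, Theorem 4.1 and subadditivity of the square root give

$$
c\,d_{k-m}\le\sqrt{2^{-pk}\tau_k}\le C\sum_{j\le k+m}2^{-p(k-j)/2}d_j.
$$

Sum over $k\le n$, and exchange the order of summation on the right. Since $\sum_{j\le n}d_j=q_{n+1}-q_1\to\infty$, we obtain $c\,q_{n-m}\le A_n\le C\,q_{n+m+1}$ for large $n$. The upper bound in Step 2 above has the shift $2\mu=m-1$. Using it replaces $q_{n+m+1}$ by $q_{n+m}$.

It remains to show that (2) is equivalent to

$$
q_{n+l}/\tilde q_n\to0\qquad\text{for every }l\in\mathbb N.\tag{13}
$$

Assume (2), and fix $a$ and $l$. At $z=\tilde q_n/a$ with $n$ large, we have $1-\phi(z)\le2^{-l}2^{-n}$. Thus $q_{n+l}\le\tilde q_n/a$. As $a$ is arbitrary, (13) follows.

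Conversely, assume (13), and fix $a$ and $l$. For large $z$, choose $n$ with $\tilde q_n\le az<\tilde q_{n+1}$. Then $q_{n+l}\le z$, so

$$
1-\phi(z)\le2^{-n-l}\le2^{1-l}\bigl(1-\tilde\phi(az)\bigr).
$$

As $l$ is arbitrary, (2) follows. ∎

### A.4 Proof of Theorem 4.3

*Part 1.* Condition (3) implies $d_n/\tilde d_n\to0$ by the integral formula for $d_n$. The latter implies $S_n/\tilde S_n\to0$, because $\tilde S_n\to\infty$. Then $\tau_{n-2m}\le CS_{n-m}=o(\tilde\tau_n)$.

*Part 2.* The limit of $\tilde d_{n+1}/\tilde d_n$ is at least 1, since $\sum\tilde d_n=\infty$. The terms of $\tilde S_n$ therefore grow geometrically. Hence $\tilde\tau_n\asymp2^{pn}\tilde d_n^2$, and a fixed shift of $n$ changes $\tilde d_n$ and $\tilde\tau_n$ by bounded factors.

By Part 1, $d_n/\tilde d_n\to0$ now implies $\tau_n/\tilde\tau_n\to0$. The converse follows from $\tau_{n+m}\ge c\,2^{pn}d_n^2$. Finally, (7) gives $\tilde\gamma(s)/\gamma(s)\le4d_{k+1}/\tilde d_{k-1}$ on $[2^{-k-1},2^{-k}]$. So $d_n/\tilde d_n\to0$ implies (3).

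*Part 3.* The halving lengths of $\sigma$ tend to $\log2$, so the condition in Part 2 reads $d_n\to0$. Assume it, and fix $a$ and $l$. If $q_n\le z<q_{n+1}$ with $n$ large, then $z+a\ge q_{n+l}$, so the ratio in the statement is at most $2^{1-l}$. Conversely, if the ratio tends to 0, then taking $z=q_n$ gives $d_n\le a$ for large $n$. ∎

### A.5 The Family (5) and Proof of Theorem 4.4

**Lemma A.3.** *The function $\phi$ in (5) is a symmetric $C^2$ member of $\mathcal F$. With $V_n=\sum_{k\le n}2^kb_k$,*

$$
\tfrac18\,2^{-n}V_n\le d_n\le\tfrac32\,2^{-n}V_n,\qquad q_n\asymp\sum_{k<n}b_k,\qquad S_n\asymp\sum_{j\le n}2^{(p-2)j}V_j^2.
$$

*If $c\,2^{-k/4}\le b_k\le Ck$ for some $c,C>0$, then $\phi'$ is Lipschitz.*

*Proof.* The sum in (5) is locally finite. The function $Q$ is $C^2$ with $Q'\le-4$, is convex on $(0,\frac12]$, and tends to $\infty$ at 0. So $\phi$ is a symmetric $C^2$ bijection that is concave on $[0,\infty)$.

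In $d_n=Q(2^{-n-1})-Q(2^{-n})$, the linear term contributes $2^{1-n}b_1$, and the terms with $k>n$ vanish. For $2\le k\le n$, put $y=2^{k-n}$ and use

$$
y/8\le(1-y/2)^3-(1-y)^3\le3y/2.
$$

This proves the bounds on $d_n$. The other two estimates follow by summation, since $q_1=0$.

Under the last hypothesis, take $s\in[2^{-n-1},2^{-n}]$ with $n\ge3$. The term $k=n-1$ gives $|Q'(s)|\ge c\,2^{3n/4}$, while $Q''(s)\le Cn4^n$. Hence $|\phi''(Q(s))|=Q''(s)/|Q'(s)|^3$ is bounded. ∎

*Proof of Theorem 4.4.* If $\phi$ saturates faster than $\sigma$, then $A_n=o(n)$ by Theorem 4.2. For large $k$, the $k$th term of $A_n$ is comparable to $\sqrt{\tau_k/\tau_k^\sigma}$. Bounding the last term by the sum gives the $o(n^2)$ estimate. Markov's inequality gives the density statement.

For the converse, put

$$
\beta_k=k^{-1/2}+\sup_{j\ge k}(w_j/j^2)^{1/4}.
$$

This sequence decreases to 0, and $w_{n+m}/(n\beta_n)^2\le(1+m/n)^2\beta_n^2\to0$. For $k\ge2$, let $b_k=k\beta_k$ if $k$ is a power of 2, and $b_k=\beta_k$ otherwise. Define $\phi$ by (5).

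By Lemma A.3, $\phi'$ is Lipschitz. For $n\ge3$ we have $b_n\le n\beta_n\le3\sum_{k<n}b_k$, so $q_{n+1}=O(q_n)$. Thus $\phi$ is admissible. Since $2^j\beta_{2^j}\le2\sum_{2^{j-1}<k\le2^j}\beta_k$,

$$
\sum_{k\le n}b_k\le1+3\sum_{k\le n}\beta_k=o(n).
$$

Hence $q_n=o(n)$, and $\phi$ saturates faster than $\sigma$ by (13).

When $n$ is a power of 2, we have $d_n\ge n\beta_n/8$. Along these $n$, Theorem 4.1 gives

$$
\frac{\tau_{n+m}}{w_{n+m}\tau^\sigma_{n+m}}\ge\frac{c\,(n\beta_n)^2}{w_{n+m}}\to\infty.
$$

At $s=2^{-n-1}$, we have $\gamma(s)\le s/d_n$ and $g_\sigma(1-s)=s(1-s)$. Their ratio is at most $2/d_n$, which tends to 0 along the same $n$. ∎

### A.6 Proofs of Theorem 5.1 and Corollary 5.2

Statement 3 implies statement 1. Statement 1 implies statement 2, because $A_n\to\infty$ by Theorem 4.2.

Assume statement 2, which forces $B_n\to\infty$. Put $\Delta_k=B_{k-m}-B_{k-m-1}$ for $k\ge m+2$, and $\Delta_k=0$ otherwise. For $n>m$,

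$$
\sqrt{B_{n-m}}\le\sqrt{B_1}+\sum_{k\le n}\sqrt{\Delta_k}.
$$

Multiplying by $2^{-pn/2}$ and summing shows that $\sum_k\sqrt{2^{-pk}\Delta_k}=\infty$.

Define

$$
V_j^0=\max_{k\le j}\sqrt{2^{(2-p)k}\Delta_k},\qquad b_k^0=2^{-k}(V_k^0-V_{k-1}^0)\quad(k\ge2).
$$

Since $V_1^0=0$,

$$
2\sum_{k\ge2}b_k^0=\sum_j2^{-j}V_j^0\ge\sum_j\sqrt{2^{-pj}\Delta_j}=\infty.
$$

We also have

$$
\sum_{j\le n}2^{(p-2)j}(V_j^0)^2\le2\sum_{k\le n}\Delta_k\le2B_{n-m}.\tag{14}
$$

For $p=1$, this follows by bounding the maximum in $(V_j^0)^2$ by a sum. For $p=2$, it holds because $\Delta$ is nondecreasing, so that $(V_j^0)^2=\Delta_j$.

For $k\ge2$, put

$$
b_k'=\min(b_k^0,1),\qquad b_k=\frac{b_k'}{1+b_2'+\dots+b_k'}.
$$

The series $\sum b_k'$ diverges, and so does $\sum b_k$ by the Abel–Dini theorem. Define $\phi$ by (5). Since $b_k\le1$, its halving lengths are bounded, so $q_{n+1}=O(q_n)$.

The denominators in $b_k$ tend to infinity and $V_j^0\to\infty$, so $V_j=o(V_j^0)$. Lemma A.3 and (14) give $S_n=o(B_{n-m})$. Theorem 4.1 then gives $\tau_n=o(B_n)$.

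For minibatch descent, add $2^{-k/4}$ to each $b_k$ with $k\ge2$. The halving lengths stay bounded, and $\phi'$ becomes Lipschitz by Lemma A.3. The bound on $\tau_n$ gains a term $O(2^{(p-1/2)n})$, which is $o(B_n)$ by hypothesis. This proves the theorem.

For the corollary, take

$$
B_n=1+\sum_{\tilde k_0\le k<n-m}\tilde I_k .
$$

If $p=2$, then $\tilde I_k$ is nondecreasing, because $\tilde\gamma$ is nondecreasing and all dyadic intervals have the same measure under $ds/s$. By (8) and Theorem 4.1, $B_n=O(\tilde\tau_n)$. For large $n$ we also have $\sqrt{2^{-pn}B_n}\ge c\,\tilde d_{n-m-1}$, so the series in statement 2 diverges. Statement 3 provides the required gate. ∎

### A.7 Proofs of Propositions 5.3 and 4.5

Along a gradient flow of a nonnegative loss, Cauchy–Schwarz gives

$$
\int_{\tau'}^{\tau''}\|\dot\theta\|\,d\tau\le\sqrt{\tau''\,L(\theta(\tau'))}\qquad(0\le\tau'\le\tau'').\tag{15}
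$$

*Proposition 5.3.* Suppose that the series converges. By (15), applied on the intervals $[t_{n-1},t_n]$, the sequence $\theta(t_n)$ is Cauchy. Its limit has loss 0, contradicting positivity. ∎

*Proposition 4.5.* Let $\omega=(W_o,U_o,b_o)$ and $\Theta=(\theta,\omega)$. The nonzero block of a feature $\xi_a(u,\omega)$ is $(x_t,h_{t-1},1)$. So the features are uniformly bounded and $\langle v,\xi_a\rangle=1$. Differentiating (1) inductively in $t$ gives $\|\partial_u\xi_a\|\le C(1+\|\omega\|)^N$. Hence $\|P\|\le C(1+\|\Theta\|)^{N+1}$.

Redefine $\Omega(\delta)$ with $(1+\|\Theta\|)^{N+1}$ in place of $\kappa\|\theta\|$. For small $\delta$, the entries of $Jv=(I+P\Gamma)^{-1}\mathbf 1$ lie in $[\frac12,2]$ on this set. The function $\ell(u)$ does not involve $\omega$. The proof of Lemma A.1 therefore gives

$$
L\asymp E^p,\qquad\|\nabla_\Theta L\|\ge\|\nabla_\theta L\|\ge cE^{p-1}G.
$$

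For gradient flow, Step 1 and the upper bound in Step 2 of Section A.2 use only these two estimates. Step 1 gives $\|\Theta\|=O(Q(E))$, and confinement follows from $Q(E)^{N+1}\gamma(E)\to0$. Thus the upper bounds on $\tau_n$ and $A_n$ persist.

For the lower bound on $A_n$, apply (15) to $\Theta$ on each interval $[\tau_{k-1},\tau_k]$. Since the features are bounded,

$$
q_n\le\min_az_a(\tau_n)\le C\|\Theta(\tau_n)\|\le CA_n+O(1).
$$

The equivalence in Theorem 4.2 now follows from (13), as before.

For the sigmoid, the terms $\sqrt{2^{-pk}\tau_k^\sigma}$ are bounded, and their partial sums are at least $cn$ for large $n$. They therefore exceed $c/2$ on a set of positive lower density. On that set, the bound $\tau_n\le C2^{pn}/n^2$ for the fast gate gives the last claim. ∎
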